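# Islands under Composition: What Can and Cannot Be Checked About a Time Sampler Before Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The time sampler of a flow-map model decides which jumps its objective controls. For mean flows, the one-step jump is controlled when training connects it to the diagonal along one edge of the time triangle. Shortcut models and related methods build their targets by composing learned jumps, and this test does not apply to them. We study every sampler of such targets on a finite time grid, with exact teacher steps and networks that are Lipschitz in space.

For any data with a bi-Lipschitz flow, *small* loss forces accurate one-step samples under every Lipschitz bound if and only if the sampler passes a polynomial-time closure test. If it fails, every Lipschitz one-step map is attained at arbitrarily small loss. If it passes, then for each Lipschitz bound $L\ge2$ the best error constant valid in all dimensions is the value of a semidefinite program. In contrast, whether *zero* loss forces correct one-step samples is undecidable, already for one-dimensional Gaussian data.

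For linear models confined to $L$-Lipschitz networks, $L\ge2$, one eigenvalue governs stop-gradient training. When it is positive, projected training converges on average from every initialization, up to approximation error. When it is negative, training fails for a one-parameter model that contains the true flow. Step doubling with equal mass on its levels and at least 16 steps falls in the second case, and we give level weights that move it to the first.

## 1. Introduction

Flow-map models [2–7] replace the many small steps of a diffusion or flow sampler with one learned jump. Data supervise only the shortest jumps. Longer ones are regressed on targets that the network produces itself, at times chosen by a time sampler.

Yang et al. [1] showed that this choice can decide whether one-step sampling works. The mean-flow identity carries information along rows of constant end time. The one-step pair $(0,1)$, called the *corner*, is *bridged* when training covers its row up to the diagonal. Pairs added near the corner without such a connection form a *supervision island*. In their experiments islands lose variance and break down under long training. They conclude that a sampler can be checked in advance, and they leave discrete targets such as step doubling outside their analysis.

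These targets underlie progressive distillation [4], shortcut models [5] and progressive self-distillation [7]. A jump $X_{r,t}$ is trained to match the composition $X_{s,t}\circ X_{r,s}$. Composition couples different rows. It also evaluates the second jump at an output of the network, where that jump may never have been trained. The argument along a single row covers neither effect.

We ask what can be read off such a sampler. Does zero loss determine the one-step map? Does small loss certify it? Does stop-gradient training find it? These are three different properties. The first and weakest is undecidable, while the other two have explicit tests. Throughout, times lie on a finite grid, teacher steps are exact unless a bias is stated, and networks are Lipschitz in space. We make three contributions.

▷ **Bridge criterion.** We extend islands to composition targets through a closure rule that runs in polynomial time. If the corner is not bridged and the flow is bi-Lipschitz, networks with a fixed Lipschitz bound reach arbitrarily small loss with any prescribed Lipschitz one-step map (Thm. 1). If it is bridged, the squared error is at most a constant times the loss. For every sampler and every Lipschitz bound $L\ge2$ we identify the best dimension-free constant, and it is sharp in Wasserstein distance on Gaussian data (Thm. 2).

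▷ **Undecidability.** Samplers can encode every finitely presented group. For any fixed data with a bi-Lipschitz flow, no algorithm decides whether zero loss gives the correct one-step map, or the correct one-step law (Thm. 3). Correctness of the exact minimizers, the usual justification of an objective, therefore cannot be checked in general. Nor does it imply an error bound.

▷ **Stability criterion.** We attach a margin $\gamma_L$ to each sampler. If it is positive, projected stop-gradient training converges on average, up to approximation error, for every linear model of $L$-Lipschitz networks. If it is negative and $L\ge2$, training fails for some such model (Thm. 4). Every sampler that trains a pair on an island has negative margin. So does step doubling with equal level masses and at least 16 steps, for $L\ge2$, although it is bridged. A reweighting of its levels restores a positive margin (Cor. 2).

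## 2. Related work

**Identification and error bounds.** Boffi et al. [6, 7] prove that the flow map is the unique minimizer of the Eulerian, Lagrangian and composition losses when all times are covered. In [7] they bound the Wasserstein error for the first two losses, and name compounding error and distribution shift as the obstacles for the third. Yang et al. [1] treat incomplete samplers for the differential objectives. Their bridge gives a sufficient condition for an error bound. Our criterion is necessary and sufficient on a grid, for any mixture of Eulerian and composition targets.

**Stop-gradient training.** Shen et al. [8] and Nath et al. [9] prove convergence of Eulerian and Lagrangian training in function space, without shared parameters. For a linear mean-flow model, [1] reports contraction under uniform sampling of the row $t=1$ and possible divergence on part of it. Luo and Li [10] study divergence of two-hop targets at generated states in world models. Our margin follows the positive-definiteness conditions of linear temporal-difference learning [11–14]. Composition targets are nonlinear in the parameters even when the model is linear, and we know of no earlier sharp criterion for them.

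**Tools from other fields.** The closure rule is congruence closure [15]. Expressing a worst case through a Gram matrix and an extension theorem is the method of performance estimation [16, 17]. Our additional step is to realize that worst case on Gaussian data of full support. Thm. 1 passes hidden information between composed maps, much as observed in cycle-consistent models [18]. Thm. 3 combines an encoding of groups by samplers with Mihailova's theorem [19], the standard use of a commuting letter to test subgroup membership, and the action of an ordered group on the line [20].

## 3. Analysis

### 3.1 Samplers on the time grid

The source is $q=\mathcal N(0,I_d)$ at time $0$, and the data law $p$ at time $1$ has finite second moments. For independent $x_0\sim q$ and $x_1\sim p$, the interpolant $(1-t)x_0+tx_1$ has law $p_t$ and marginal velocity $v$. We assume that the flow $\Phi_{r\to t}$ of $v$ exists and carries $p_r$ to $p_t$. Expectations are over $w\sim q$, with $z_t=\Phi_{0\to t}(w)$.

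The data are *$\Lambda$-regular* if every $\Phi_{0\to t}$ is a bijection of $\mathbb R^d$ that is $\Lambda$-Lipschitz together with its inverse. Nondegenerate Gaussians are regular, as are all data whose velocity is uniformly Lipschitz in space. We assume regularity only where it is stated.

Times lie in $\{0,1/N,\dots,1\}$. A *network* is a family of Lipschitz maps $u(\cdot,r,t)$, $r<t$, with jumps
$$X_{r,t}(z)=z+(t-r)\,u(z,r,t),\qquad X_{t,t}=\mathrm{id}.$$
It is *$L$-Lipschitz* if every $u(\cdot,r,t)$ is. The true average velocity $u^*$ gives $X_{r,t}=\Phi_{r\to t}$.

Training uses triples $\alpha=(r,s,t)$ of two kinds, each with a *defect*:
$$
\begin{aligned}
\text{teacher triple, } r<s\le t:&\qquad D_\alpha=X_{r,t}(z_r)-X_{s,t}(z_s),\\
\text{composition triple, } r<s<t:&\qquad D_\alpha=X_{r,t}(z_r)-X_{s,t}(X_{r,s}(z_r)).
\end{aligned}
$$
The triple *trains* the pair $(r,t)$. Its target *uses* $(s,t)$ if $s<t$, and also $(r,s)$ in the composition case.

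A teacher triple with $s=r+1/N$ is the discrete Eulerian target of consistency distillation [2]. If also $t=s$, we call it a *base step*. It stands for flow matching, with the truncation error of one Euler step removed.

A *sampler* $\pi$ is a nonempty set of triples with weights $\pi_\alpha>0$, each the product of a sampling probability and a loss weight. The loss is the mean-square residual of $u$,
$$\mathcal L(u)=\sum_\alpha\omega_\alpha\,\mathbb E|D_\alpha|^2,\qquad \omega_\alpha=\frac{\pi_\alpha}{(t-r)^2}.\tag{1}$$
The error of a jump is $e_{r,t}=(\mathbb E|X_{r,t}(z_r)-z_t|^2)^{1/2}$. The one-step law $\hat p=(X_{0,1})_\#q$ satisfies $W_2(\hat p,p)\le e_{0,1}$. All proofs are in the supplementary material.

### 3.2 Islands under composition

We record each network evaluation that a target can contain. For $i\le s<t$, the *node* $[i,s,t]$ has the value
$$V[i,s,t]=X_{s,t}(X_{i,s}(z_i))-z_t .$$
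We abbreviate $[s,s,t]$ to $[s,t]$ and add a diagonal node $[t,t]$ of value $0$. Nodes written with two indices are *pair nodes*. The last index of a node is its *row*. There are $\nu=O(N^3)$ nodes.

Each sampled triple is an edge. It joins $\alpha^+=[r,t]$ to $\alpha^-=[s,t]$ in the teacher case, and to $\alpha^-=[r,s,t]$ in the composition case. Thus $D_\alpha=V(\alpha^+)-V(\alpha^-)$. Edges stay within a row, and rows interact through the following inequality.

**Lemma 1 (Passing between rows).** *For an $L$-Lipschitz network, every $w$, and $i,j\le s<t$,*
$$\big|(V[i,s,t]-V[j,s,t])-(V[i,s]-V[j,s])\big|\le L(t-s)\,\big|V[i,s]-V[j,s]\big|.\tag{2}$$

**Definition 1 (Islands and order).** Write $x\sim_0y$ if a path of edges, possibly empty, joins the nodes $x$ and $y$. Let $\sim_{k+1}$ be the equivalence relation generated by $\sim_k$ and the rule
$$[i,s]\sim_k[j,s]\quad\Longrightarrow\quad[i,s,t]\sim_{k+1}[j,s,t]\quad\text{for all }t>s.\tag{3}$$
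Let $\sim$ be the final relation. A pair $(r,t)$ is *bridged* if $[r,t]\sim[t,t]$, and its *order* is the least $k$ with $[r,t]\sim_k[t,t]$. A class of $\sim$ that contains no diagonal node is an *island*.

At most $\nu$ rounds merge classes, so islands and orders are computed in time polynomial in $N$. They depend only on which triples are sampled. If all triples are teacher triples with $s=r+1/N$, the pairs of an island form a piece of a row cut off from the diagonal, as in [1].

**Theorem 1 (An unbridged corner is free).** *Suppose that the corner is not bridged and the data are $\Lambda$-regular. Let $G:\mathbb R^d\to\mathbb R^d$ be $\Lambda$-Lipschitz, and let $\rho\ge\max\{\sqrt d,\ |G(0)-\Phi_{0\to1}(0)|/\Lambda\}$. There is a $9\Lambda^2N^2$-Lipschitz network with*
$$X_{0,1}=G,\qquad \mathcal L(u)\le c\,\exp\!\big(-(\rho-\sqrt d)^2/2\big),$$
*where $c$ depends only on $\pi$, $N$ and $\Lambda$. The same bound holds for $e_{r,t}^2$ at every bridged pair.*

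As $\rho\to\infty$ the loss tends to zero while the Lipschitz bound stays fixed. Any Lipschitz $G$ is covered by enlarging $\Lambda$. The network sends each island to its own region of space, and later jumps recognize the island from the region.

In high dimension the displacement can stay on the scale of the samples. With $\rho=2\sqrt d$ and $G\equiv\mathbb E x_1$, the one-step sampler returns the mean, while the loss and all bridged squared errors are $O(e^{-d/2})$.

### 3.3 Error bound

**Definition 2 (Bridge constant).** A *configuration* assigns to the nodes vectors $V$ in some Euclidean space, with $V[t,t]=0$, such that (2) holds. Set
$$C_{\pi,L}=\sup\Big\{|V[0,1]|^2:\ V\text{ a configuration},\ \sum_\alpha\omega_\alpha|V(\alpha^+)-V(\alpha^-)|^2\le1\Big\}.\tag{4}$$

After squaring, (2) is linear in the Gram matrix of $V$. So (4) is a semidefinite program with a $\nu\times\nu$ matrix and $O(N^4)$ constraints. It involves neither the data nor the dimension.

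**Theorem 2 (Exact error bound).** *Let $\pi$ be any sampler.*

*(i) If $C_{\pi,L}<\infty$, then for all data and every $L$-Lipschitz network,*
$$W_2^2(\hat p,p)\le e_{0,1}^2\le C_{\pi,L}\,\mathcal L(u).$$

*(ii) Let $L\ge2$ and $0\le C<C_{\pi,L}$. For standard Gaussian data in some dimension, there is an $L$-Lipschitz network with $W_2^2(\hat p,p)>C\,\mathcal L(u)$.*

*(iii) If the corner has order $k$, then*
$$\frac{(L/2N)^{2k}}{\sum_\alpha\omega_\alpha}\ \le\ C_{\pi,L}\ \le\ \frac{\nu^{2k+2}(1+L)^{2k}}{\min_\alpha\omega_\alpha}.\tag{5}$$
*The upper bound holds for all $L$ and the lower bound for $L\ge4N$. If the corner is not bridged, $C_{\pi,L}=\infty$ for $L\ge4N$.*

Part (i) treats each trajectory separately. One might hope for a better bound from the full support of the training distribution, since every state at which a second jump is evaluated is also a possible training state. Part (ii) shows that no dimension-free improvement exists. By (iii), each use of rule (3) that cannot be avoided costs one power of $L$ in the error as $L\to\infty$.

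**Corollary 1 (Bridge criterion).** *Fix regular data in any dimension. The following are equivalent.*

*(a) The corner is bridged.*

*(b) For every $L$ there is $C<\infty$ such that $W_2^2(\hat p,p)\le C\mathcal L(u)$ for all $L$-Lipschitz networks.*

*(c) For every $L$, along any sequence of $L$-Lipschitz networks, $\mathcal L\to0$ implies $W_2(\hat p,p)\to0$.*

### 3.4 Zero loss

Call the corner *determined* if every network with $\mathcal L(u)=0$ has $e_{0,1}=0$. A bridged corner is determined, by Thm. 2.

The converse fails, because exact identities can be cancelled. Take regular data and $N=3$, and write times as $0,1,2,3$. Sample the teacher triples $(1,2,2)$, $(0,1,2)$, $(2,3,3)$, $(1,2,3)$ and the composition triples $(0,1,2)$, $(0,1,3)$. At zero loss $X_{1,2}$, $X_{0,2}$ and $X_{1,3}$ are exact. Cancelling $X_{1,2}$ makes $X_{0,1}$ exact, and then so is the corner $X_{0,3}$. Yet $[0,1]\not\sim[1,1]$, so the corner lies on the island $\{[0,3],[0,1,3]\}$.

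No computable extension of rule (3) accounts for all such examples.

**Theorem 3 (Determination is undecidable).** *Fix regular data in any dimension $d\ge1$.*

*(i) From a finite presentation of a group $\Gamma$ and a word $g$, one can compute a grid and a sampler, made of all base steps and some composition triples, with the following property. The one-step maps of its zero-loss networks are exactly the maps*
$$\Phi_{0\to1}\circ\varphi(g),$$
*where $\varphi$ ranges over the actions of $\Gamma$ on $\mathbb R^d$ by bi-Lipschitz bijections.*

*(ii) No algorithm decides, given such a sampler, whether the corner is determined. No algorithm decides whether zero loss implies $\hat p=p$.*

All base steps are trained here, so the $N$-step sampler of every zero-loss network is exact. The difficulty concerns only the long jumps. For the same data, Cor. 1 settles the corresponding question about small loss in polynomial time.

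## 4. Anchored Sampling

A bridge says what small loss implies. We now ask whether training reaches a small error. Let $u_\theta$ be affine in $\theta$, which we call a *linear model*. With a stop-gradient on the target, the expected update is $-F(\theta)$, where
$$F(\theta)=\sum_\alpha\omega_\alpha\,\mathbb E\big[(\partial_\theta X_{r,t}(z_r))^\top D_\alpha\big].\tag{6}$$

**Definition 3 (Margin).** Put $\lambda_\alpha=1+L(t-s)$ for a composition triple and $\lambda_\alpha=0$ for a teacher triple. For a vector $a$ indexed by the pairs $r<t$, with the convention $a_{t,t}=0$, let
$$\|a\|_\pi^2=\sum_\alpha\omega_\alpha a_{r,t}^2,\qquad Q_L(a)=\sum_\alpha\omega_\alpha\,a_{r,t}\,\big(a_{r,t}-a_{s,t}-\lambda_\alpha a_{r,s}\big).$$
The *margin* is $\gamma_L=\inf\{Q_L(a):a\ge0,\ \|a\|_\pi=1\}\in[-\infty,1]$. The sampler is *anchored at $L$* if it trains the corner and $\gamma_L>0$.

**Proposition 1.** *If some target uses an untrained pair, then $\gamma_L=-\infty$. Otherwise every trained pair is bridged, and $\gamma_L$ is the smallest eigenvalue of $Q_L$ relative to $\|\cdot\|_\pi^2$ on the trained pairs.*

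To cover training from data, we allow noisy and biased targets. Consider the iteration $\theta_{k+1}=\mathrm{Proj}_\Theta(\theta_k-\eta g_k)$. Assume that $\mathbb E|g_k|^2\le M^2$. Assume also that the mean of $g_k$ given the past is (6) at $\theta_k$ with $D_\alpha+b_\alpha$ in place of $D_\alpha$, where $\sum_\alpha\omega_\alpha\mathbb E|b_\alpha|^2\le\beta^2$. For base steps trained on $x_1-x_0$, the bias is the Euler truncation error $b_\alpha=(t-r)(u^*-v)$. Composition triples need only samples of $p_r$ and have no bias.

**Theorem 4 (Stability criterion).** *Write $e(\theta)$ for the vector of jump errors of $u_\theta$.*

*(i) Let $\gamma_L>0$. Take any data and any linear model whose networks are $L$-Lipschitz on a compact convex set $\Theta$ of diameter $B$. Put $\epsilon=\min_\Theta\|e(\theta)\|_\pi$. With $\eta=B/(M\sqrt K)$ and any $\theta_1\in\Theta$,*
$$\frac1K\sum_{k=1}^K\mathbb E\|e(\theta_k)\|_\pi^2\le\frac{2BM}{\gamma_L\sqrt K}+\frac{(3\epsilon+2\beta)^2}{\gamma_L^2}.\tag{7}$$

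*(ii) Let $\gamma_L<0$, $L\ge2$ and $\delta>0$. For standard Gaussian data in every sufficiently large dimension, there is a one-parameter model $u_\theta=u^*+\theta\phi$ that is $L$-Lipschitz for $\theta\in[0,1]$, has $\mathcal L(u_1)\le\delta d$, and behaves as follows under $\dot\theta=-F(\theta)$.*

- *With projection onto $[0,1]$, the point $\theta=1$ is locally attracting, and its one-step law is not $p$.*
- *Without projection, the solution from $\theta=1$ tends to infinity, as does the variance of the one-step samples. If the sampler contains a composition triple, this happens in finite time.*

When the corner is trained, dividing (7) by the total weight of its triples bounds the average of $\mathbb E\,W_2^2(\hat p,p)$. Part (ii) has $\epsilon=\beta=0$, so the failure comes from the sampler and parameter sharing alone. By Prop. 1 it applies whenever a pair on an island is trained. The theorem does not cover the boundary case $\gamma_L=0$.

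We have obtained
$$\text{anchored}\ \Longrightarrow\ \text{bridged}\ \Longrightarrow\ \text{determined}.$$
The second implication is strict by §3.4, and the next section shows that the first is strict too.

## 5. Existing samplers

Write $h=1/N$ and let $N\ge2$. Step doubling takes $N=2^n$. Its level $j<n$ splits each dyadic interval of length $2^{-j}$ at the midpoint, and its level $n$ consists of the base steps. Level $j$ has total weight $m_j$, divided equally among its intervals.

**Proposition 2.** *The corner has the following orders. The last three samplers include all base steps.*

| Sampler | Triples | Order |
|---|---|---|
| Isthmus [1] on a grid | teacher $(r,r+h,1)$ | $0$ |
| Self-distilled landing edge | composition $(r,r+h,1)$ | $1$ |
| Step doubling | dyadic composition triples | $\log_2N$ |
| Self-distilled launch edge | composition $(0,t-h,t)$ | $N-1$ |

*For the isthmus, $C_{\pi,L}=\sum_\alpha1/\omega_\alpha$ for every $L$. With equal weights $\pi_\alpha$, it has $\gamma_L\ge1/(N(N+1))$ for every $L$.*

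A mean-flow loss with density $\pi_1(r)$ on the row $t=1$ discretizes to $\omega_\alpha=N\pi_1(r)$. The exact constant is then a Riemann sum for the constant $\int dr/\pi_1(r)$ of [1]. The table also separates the two edges through the corner: both are bridges, but their orders are $1$ and $N-1$.

**Corollary 2 (Step doubling).** *Let $\lambda_j=1+L2^{-j-1}$.*

*(i) Suppose $N\ge16$ and $m_0=\dots=m_{n-1}$, with any weight $m_n$ on the base steps. Then $\gamma_L<0$ for every $L\ge2$.*

*(ii) For the same sampler and the one-dimensional data $\mathcal N(0,16)$, there is a model $u_\theta=u^*+\theta\,\phi(r,t)$ whose expected training dynamics diverges exponentially from every $\theta\ne0$.*

*(iii) If instead $m_{j+1}\ge\frac12(1+\lambda_j^2)\,m_j$ for all $j<n$, then $\gamma_L\ge1/((n+1)(n+2))$.*

Equal mass on the levels is the design of shortcut models [5]. The only trained quantity in (ii) is a time-dependent bias, so the Lipschitz constant stays fixed during the divergence. An exponential moving average of the target parameters does not remove this instability (§S5). We do not model weight decay or adaptive optimizers.

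The repair in (iii) changes only the level weights. For $L=2$ the successive ratios are $2.5,\ 1.63,\ 1.28,\dots$, and they tend to $1$. For large $L$ the rule leaves little weight on the corner, which weakens the one-step bound obtained from (7).

## 6. Conclusion

On a finite grid, a closure computation decides whether a sampler's loss certifies its one-step samples, and a semidefinite program gives the exact dimension-free constant. For linear models, the sign of a nonzero margin decides whether projected training is guaranteed to converge. Whether exact minimizers are correct cannot be decided at all.

These are worst-case statements. Thms. 1–3 range over all Lipschitz networks, with no architecture or regularity in time imposed. The samplers in Thm. 3 are built for the reduction, and its maps are not smooth. Continuous samplers and stability under feature learning are not addressed.

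## Supplementary material

We use Kirszbraun's theorem [21]: a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. We also use the Gaussian tail bound $\mathbb P(|w|>\sqrt d+x)\le e^{-x^2/2}$ for $x\ge0$.

For standard Gaussian data, $z_t=\sigma_tw$ with $\sigma_t=(t^2+(1-t)^2)^{1/2}$. Here $2^{-1/2}\le\sigma_t\le1$ and $|\sigma_t-\sigma_r|\le|t-r|$.

### S1. Proofs of Lemma 1 and Theorem 1

**Lemma 1.** The inputs $X_{i,s}(z_i)$ and $X_{j,s}(z_j)$ differ by $V[i,s]-V[j,s]$. Their images under $X_{s,t}$ differ by $V[i,s,t]-V[j,s,t]$. The map $X_{s,t}-\mathrm{id}$ is $L(t-s)$-Lipschitz. ∎

**Theorem 1.** On each row $t<1$, at most $N+1$ classes of $\sim$ contain a pair node. Give these classes distinct labels in $\{0,\dots,N\}$, with label $0$ for the diagonal class. Give every remaining class the label $0$. Write $\ell(x)$ for the label of the class of $x$, and fix a unit vector $\mathbf e$.

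For a node $x$ on row $t$, define its intended output by
$$
Y_x(w)=\begin{cases}\Phi_{0\to t}\big(w+3\rho\,\ell(x)\,\mathbf e\big),&t<1,\\ G(w),&t=1,\ x\sim[0,1],\\ \Phi_{0\to1}(w),&t=1,\ x\not\sim[0,1].\end{cases}
$$
The map $Y_x$ is $\Lambda$-Lipschitz and depends only on the class of $x$. Since the corner is not bridged, $Y_{[t,t]}(w)=z_t$ on every row, including $t=1$.

Let $S=\{w:|w|\le\rho\}$. For each $s<t$ prescribe
$$X_{s,t}\big(Y_{[i,s]}(w)\big)=Y_{[i,s,t]}(w),\qquad i\le s,\ w\in S.\tag{8}$$
To check that (8) is consistent and Lipschitz, compare the prescriptions for $(i,w)$ and $(j,w')$.

- Suppose $[i,s]\sim[j,s]$. Then $[i,s,t]\sim[j,s,t]$ by (3). The inputs are at least $|w-w'|/\Lambda$ apart and the outputs at most $\Lambda|w-w'|$.
- Otherwise the two pair nodes have different labels, so the inputs are at least $(3\rho-2\rho)/\Lambda$ apart. Both outputs lie within $(3N+1)\Lambda\rho$ of $\Phi_{0\to t}(0)$. For $G$ this follows from $|G(w)-\Phi_{0\to1}(0)|\le2\Lambda\rho$. The outputs are therefore at most $8N\Lambda\rho$ apart.

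So (8) defines an $8N\Lambda^2$-Lipschitz map, which we extend to $\mathbb R^d$. For $(s,t)=(0,1)$, (8) says that $X_{0,1}=G$ on $S$, and we take $G$ itself as the extension. Since $\Lambda\ge1$, the network has Lipschitz constant at most $N(8N\Lambda^2+1)\le9\Lambda^2N^2$.

For $w\in S$, applying (8) at most twice gives $V(x)=Y_x(w)-z_t$ at every node. Equivalent nodes thus have equal values. Hence all defects vanish on $S$, as do the values of all bridged pairs.

These quantities are Lipschitz functions of $w$, with a constant depending only on $N$ and $\Lambda$. Each is therefore bounded by that constant times $(|w|-\rho)_+$. Finally, with $x=\rho-\sqrt d$,
$$\mathbb E(|w|-\rho)_+^2\le\int_0^\infty2y\,e^{-(x+y)^2/2}\,dy\le2e^{-x^2/2}.\qquad∎$$

### S2. Proofs of Theorem 2 and Corollary 1

For a configuration we also write $D_\alpha=V(\alpha^+)-V(\alpha^-)$.

**Part (i).** Configurations are closed under scaling. So if $C_{\pi,L}<\infty$, each of them satisfies $|V[0,1]|^2\le C_{\pi,L}\sum_\alpha\omega_\alpha|D_\alpha|^2$. By Lemma 1, the node values of a network form a configuration for every $w$. Take expectations.

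**Part (ii).** Choose a configuration in $\mathbb R^\nu$ with $|V[0,1]|^2>C\sum_\alpha\omega_\alpha|D_\alpha|^2$. We store its coordinates in the radii of $\nu$ Gaussian blocks.

Let $d=\nu m$. For $a\in\mathbb R^\nu$ and a tuple $\vartheta=(\vartheta_1,\dots,\vartheta_\nu)$ of unit vectors in $\mathbb R^m$, put $a\star\vartheta=\sqrt m\,(a_1\vartheta_1,\dots,a_\nu\vartheta_\nu)$. Expanding the squares gives
$$|a\star\vartheta-a'\star\vartheta'|^2=m|a-a'|^2+m\sum_la_la_l'\,|\vartheta_l-\vartheta_l'|^2.\tag{9}$$

Fix $s<t$. For $i\le s$ and a small $\varepsilon>0$, set
$$a^i=\sigma_s\mathbf 1+\varepsilon V[i,s],\qquad b^i=\frac{(\sigma_t-\sigma_s)\mathbf 1+\varepsilon\,(V[i,s,t]-V[i,s])}{t-s},$$
and prescribe $u(a^i\star\vartheta,s,t)=b^i\star\vartheta$ for all $\vartheta$.

At $\varepsilon=0$ we have $|b^i_l|\le1<\sqrt2\le La^i_l$. We can therefore fix $\varepsilon$, independently of $m$, so that $a^i_l>0$ and $|b^i_l|\le La^i_l$ for all indices, and so that $\mathbf 1+\varepsilon V[0,1]$ has positive entries. By (2), $|b^i-b^j|\le L|a^i-a^j|$. Applying (9) to both sides now gives
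$$|b^i\star\vartheta-b^j\star\vartheta'|\le L\,|a^i\star\vartheta-a^j\star\vartheta'|.$$
The prescription is thus consistent, and it extends to an $L$-Lipschitz network. By construction,
$$X_{s,t}\big((\sigma_s\mathbf 1+\varepsilon V[i,s])\star\vartheta\big)=(\sigma_t\mathbf 1+\varepsilon V[i,s,t])\star\vartheta .$$
On the trajectory that starts at $\bar w=\mathbf 1\star\vartheta$, each node $x$ therefore has the value $\varepsilon V(x)\star\vartheta$.

For Gaussian $w$, let $\vartheta$ consist of the directions of its blocks. Since $(\chi_m-\sqrt m)^2\le(\chi_m^2-m)^2/m$, we have $\mathbb E|w-\bar w|^2\le2\nu$. Node values are Lipschitz in $w$ with constant at most $(1+L)^2+1$. Consequently, as $m\to\infty$,
$$\mathcal L(u)/m\to\varepsilon^2\sum_\alpha\omega_\alpha|D_\alpha|^2,$$
where the defects on the right are those of the chosen configuration.

The map from $\mathbb R^d$ to the vector of block norms is $1$-Lipschitz. Under $p$, this vector is within $O(1)$ of $\sqrt m\,\mathbf 1$ in root mean square. Under $\hat p$, it is within $O(1)$ of $\sqrt m(\mathbf 1+\varepsilon V[0,1])$. Hence
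$$W_2(\hat p,p)\ge\varepsilon\sqrt m\,|V[0,1]|-O(1),$$
and the claim holds for large $m$.

**Part (iii), upper bound.** In a configuration, let $\Delta_j$ be the largest distance between the values of two $\sim_j$-equivalent nodes. A simple path has fewer than $\nu$ links, so $\Delta_0\le\nu\max_\alpha|D_\alpha|$. By (2), a link created by (3) in round $j+1$ has length at most $(1+L)\Delta_j$. Thus $\Delta_{j+1}\le\nu(1+L)\Delta_j$, and
$$|V[0,1]|\le\Delta_k\le\nu^{k+1}(1+L)^k\max_\alpha|D_\alpha|.$$
The constraint in (4) gives $\max_\alpha|D_\alpha|^2\le1/\min_\alpha\omega_\alpha$.

**Part (iii), lower bound.** Let $R=L/(2N)\ge2$. Let $k$ be the order of the corner, or any nonnegative integer if the corner is not bridged. Write $\sim_{-1}$ for equality of nodes.

Choose orthonormal vectors, one for each $l\in\{0,\dots,k\}$ and each class of $\sim_{l-1}$. Let $\mathbf e_l(x)$ be the vector for $l$ and the class of $x$. For $x$ on row $t$, set
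$$V(x)=\sum_{l=0}^kR^l\big(\mathbf e_l(x)-\mathbf e_l([t,t])\big).$$
For distinct nodes $x,y$ on one row, let $\mu(x,y)$ be the smaller of $k$ and the first round in which they are joined, taken as $\infty$ if there is none. Then
$$|V(x)-V(y)|^2=2\sum_{l=0}^{\mu(x,y)}R^{2l}\in\big[\,2R^{2\mu(x,y)},\ 4R^{2\mu(x,y)}\,\big].$$

For $i\ne j$, rule (3) gives $\mu([i,s,t],[j,s,t])\le\mu([i,s],[j,s])+1$. The left side of (2) is therefore at most $(\sqrt2R+1)\,|V[i,s]-V[j,s]|$. Since $\sqrt2R+1\le2R=L/N\le L(t-s)$, the assignment $V$ is a configuration.

Every edge has $|D_\alpha|^2=2$, while $|V[0,1]|^2\ge2R^{2k}$. This proves the lower bound in (5). For an unbridged corner, let $k\to\infty$. ∎

**Corollary 1.** Thm. 2 gives (a)⇒(b), and (b)⇒(c) is immediate. If (a) fails, apply Thm. 1 with a constant $G$ and $\rho\to\infty$. Regular data are not a point mass, so (c) fails. ∎

### S3. Proof of Theorem 3

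**Removing the flow.** Put $G_{r,t}=\Phi_{0\to t}^{-1}\circ X_{r,t}\circ\Phi_{0\to r}$. By regularity, this is a bijection between networks and families of Lipschitz maps $G_{r,t}$. Defects are continuous in $w$, and $q$ has full support. Zero loss is therefore equivalent to the identities
$$G_{r,t}=\mathrm{id}\ \text{ for sampled base steps},\qquad G_{r,t}=G_{s,t}\circ G_{r,s}\ \text{ for sampled composition triples}.\tag{10}$$

**From a group to equations.** Introduce a symbol $\mathsf 1$ for the empty word. Introduce symbols for the generators, their formal inverses, and all nonempty prefixes of the relators and of $g$. Write down the following equations.

- Each generator times its inverse, in both orders, equals $\mathsf 1$.
- Each nonempty prefix equals the preceding prefix times its last letter.
- $\mathsf 1=\mathsf 1\,\mathsf x$ for each relator $\mathsf x$.
- $\mathsf x=\mathsf 1\,\mathsf x$ and $\mathsf x=\mathsf x\,\mathsf 1$ for each symbol $\mathsf x$.

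List them, with repetitions allowed, as $\mathsf c_i=\mathsf b_i\mathsf a_i$ for $i=1,\dots,m$, where $m\ge2$. Let the first be $\mathsf 1=\mathsf 1\,\mathsf 1$ and the last be $g=\mathsf 1\,g$. Solutions in Lipschitz self-maps of $\mathbb R^d$, with $\mathsf 1=\mathrm{id}$, correspond exactly to bi-Lipschitz actions $\varphi$ of $\Gamma$. In such a solution $\mathsf c_m=\varphi(g)$.

**From equations to a sampler.** Let $N=3m-1$ and count time in grid steps. Divide the grid into three blocks,
$$r_i=i-1,\qquad s_i=m+i-1,\qquad t_i=2m+i-1,\qquad i=1,\dots,m.$$
Give equal weights to all base steps and to the following composition triples.

1. Every triple contained in a single block.
2. The triple $(r_i,s_i,t_i)$ for each $i$.
3. For $i<j$ with $\mathsf a_i=\mathsf a_j$ as symbols, the triples $(r_i,s_i,s_j)$ and $(r_i,r_j,s_j)$. Likewise $(s_i,t_i,t_j)$ and $(s_i,s_j,t_j)$ if $\mathsf b_i=\mathsf b_j$, and $(r_i,t_i,t_j)$ and $(r_i,r_j,t_j)$ if $\mathsf c_i=\mathsf c_j$.
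4. The triples $(r_1,r_m,s_1)$, $(s_1,s_m,t_1)$ and $(r_1,r_m,t_m)$.

Suppose that (10) holds. Item 1 and the base steps make $G$ the identity within each block. Item 3 then gives $G_{r_i,s_i}=G_{r_i,s_j}=G_{r_j,s_j}$ whenever $i<j$ and $\mathsf a_i=\mathsf a_j$, and similarly in the other two cases.

Every symbol occurs in all three positions of some equations. So there are maps $A(\mathsf x)$, $B(\mathsf x)$, $C(\mathsf x)$ with
$$G_{r_i,s_i}=A(\mathsf a_i),\qquad G_{s_i,t_i}=B(\mathsf b_i),\qquad G_{r_i,t_i}=C(\mathsf c_i).$$
Item 2 reads $C(\mathsf c_i)=B(\mathsf b_i)\circ A(\mathsf a_i)$.

The pairs $(r_m,s_1)$ and $(s_m,t_1)$ are base steps, so item 4 gives $A(\mathsf 1)=B(\mathsf 1)=\mathrm{id}$. The equations $\mathsf x=\mathsf 1\mathsf x$ and $\mathsf x=\mathsf x\mathsf 1$ then give $A=B=C$. These maps solve the system and define an action $\varphi$. The last triple of item 4 shows that the corner is $G_{r_1,t_m}=G_{r_m,t_m}=\varphi(g)$.

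Conversely, take a solution of the system. For $i\le j$, let $G_{r_i,s_j}$, $G_{s_i,t_j}$ and $G_{r_i,t_j}$ be the maps assigned to $\mathsf a_j$, $\mathsf b_j$ and $\mathsf c_j$. Assign the identity to all other pairs, which include all base steps. Substitution verifies items 1–4, and the corner is $\varphi(g)$. This proves (i).

**An undecidable family.** Let $P=F_2\times F_2$, where $F_2$ is the free group of rank two. Mihailova's theorem [19] gives a finitely generated subgroup $H\le P$ such that no algorithm decides whether a given word represents an element of $H$.

Let $\Gamma$ be obtained from $P$ by adding a generator $\tau$ and the relations that $\tau$ commutes with each of the finitely many generators of $H$. This group is finitely presented. For $y\in P$, put $g_y=\tau y\tau^{-1}y^{-1}$. If $y\in H$, then $g_y=1$ in $\Gamma$. By (i), the corner of the corresponding sampler is determined.

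We construct one action on $\mathbb R$ in which $g_y$ is nontrivial for every $y\notin H$. Free groups admit total orders that are invariant under left multiplication [20]. The lexicographic product gives such an order on $P$.

Let $|x|$ be word length in the four standard generators, and put $\ell_x=9^{-|x|}$. At most $8^k$ elements have length $k$, so $T=\sum_x\ell_x$ is finite. The open intervals
$$I_x=\Big(\sum_{x'<x}\ell_{x'},\ \sum_{x'\le x}\ell_{x'}\Big)$$
are disjoint, are ordered like $P$, and have full measure in $[0,T]$.

For $y\in P$, let $\varphi(y)$ be the absolutely continuous map that fixes $0$, has slope $\ell_{yx}/\ell_x$ on $I_x$, and has slope $1$ outside $[0,T]$. Its slopes lie in $[9^{-|y|},9^{|y|}]$, so it is an increasing bi-Lipschitz bijection. Left invariance gives
$$\sum_{x'<x}\ell_{yx'}=\sum_{x'<yx}\ell_{x'} .$$
Hence $\varphi(y)$ maps $I_x$ affinely onto $I_{yx}$, and it is the identity outside $[0,T]$. The equation $\varphi(y)\varphi(y')=\varphi(yy')$ holds on a dense set, and so everywhere.

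Let $\varphi(\tau)$ be the absolutely continuous map that fixes $0$ and has slope $1/2$ on the left half and $3/2$ on the right half of each $I_x$ with $x\in H$, and slope $1$ elsewhere. It is bi-Lipschitz and preserves every $I_x$. It moves exactly the points of $\bigcup_{x\in H}I_x$. Left multiplication by an element of $H$ preserves $H$ and its complement, so $\varphi(\tau)$ commutes with $\varphi(H)$. Thus $\varphi$ is an action of $\Gamma$.

The map $\varphi(y\tau y^{-1})$ moves exactly the points of $\bigcup_{x\in yH}I_x$. For $y\notin H$ it differs from $\varphi(\tau)$, so $\varphi(g_y)\ne\mathrm{id}$. An increasing bijection other than the identity does not preserve $\mathcal N(0,1)$, because the Gaussian distribution function is strictly increasing.

Let $\varphi$ act on the first coordinate of $\mathbb R^d$. For $y\notin H$ we get $\varphi(g_y)_\#q\ne q$. Since $\Phi_{0\to1}$ is a homeomorphism, the zero-loss network from (i) has $\hat p\ne p$. Each of the two properties in (ii) therefore holds exactly when $y\in H$. ∎

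### S4. Proofs of Proposition 1 and Theorem 4

**Proposition 1.** Suppose that a target uses an untrained pair. Take $a$ positive with $\|a\|_\pi=1$, and send the coordinate of that pair to infinity. The norm is unchanged and $Q_L(a)\to-\infty$.

Otherwise both forms involve only trained pairs. The off-diagonal coefficients of $Q_L$ are nonpositive, so $Q_L(|a|)\le Q_L(a)$, with absolute values taken entrywise. The constraint $a\ge0$ can thus be dropped, and $\gamma_L$ is the smallest eigenvalue.

We show that trained pairs are bridged by induction on $t-r$. A teacher triple gives $[r,t]\sim[s,t]\sim[t,t]$. For a composition triple, $[r,s]\sim[s,s]$ by induction, so rule (3) gives
$$[r,t]\sim[r,s,t]\sim[s,t]\sim[t,t].\qquad∎$$

**Theorem 4(i).** Write $\gamma=\gamma_L\le1$ and $\|\cdot\|=\|\cdot\|_\pi$. Define
$$S(a',a)=\sum_\alpha\omega_\alpha a'_{r,t}(a_{s,t}+\lambda_\alpha a_{r,s}),$$
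so that $Q_L(a)=\|a\|^2-S(a,a)$. Since $\gamma>0$, every $a$ satisfies $|S(a,a)|\le S(|a|,|a|)\le\|a\|^2$. For nonnegative unit vectors $a,a'$,
$$S(a',a)\le S(a',a)+S(a,a')=\tfrac12\big[S(a+a',a+a')-S(a-a',a-a')\big]\le2 .$$
By scaling, $S(a',a)\le2\|a'\|\|a\|$ for all nonnegative $a,a'$.

Let $\theta'$ attain $\epsilon$. Let $V,e$ and $V',e'$ be the node values and errors at $\theta$ and $\theta'$. Lemma 1 with $i=r$ and $j=s$ shows that $V(\alpha^-)$ has root-mean-square norm at most $e_{s,t}+\lambda_\alpha e_{r,s}$ for a composition triple. For a teacher triple this holds by definition.

Let $\tilde F$ be (6) with the biases included. Because the model is affine, Cauchy–Schwarz gives
$$
\begin{aligned}
\langle\tilde F(\theta),\theta-\theta'\rangle
&=\sum_\alpha\omega_\alpha\,\mathbb E\big\langle V(\alpha^+)-V'(\alpha^+),\ V(\alpha^+)-V(\alpha^-)+b_\alpha\big\rangle\\
&\ge Q_L(e)-\|e'\|\|e\|-S(e',e)-\beta(\|e\|+\|e'\|)\\
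&\ge\gamma\|e\|^2-(3\epsilon+\beta)\|e\|-\beta\epsilon\\
&\ge\frac\gamma2\|e\|^2-\frac{(3\epsilon+2\beta)^2}{2\gamma}.
\end{aligned}
$$
The last step uses Young's inequality and $(3\epsilon+\beta)^2+2\gamma\beta\epsilon\le(3\epsilon+2\beta)^2$.

The rest is the standard estimate for projected stochastic approximation. Projection does not increase the distance to $\theta'$, so
$$\mathbb E|\theta_{k+1}-\theta'|^2\le\mathbb E|\theta_k-\theta'|^2-2\eta\,\mathbb E\langle\tilde F(\theta_k),\theta_k-\theta'\rangle+\eta^2M^2.$$
Summing over $k$ bounds the average inner product by $B^2/(2\eta K)+\eta M^2/2=BM/\sqrt K$. Together with the previous display, this gives (7).

**Theorem 4(ii).** Choose $a\ge0$ with $Q_L(a)<0$. By continuity, we may take $a_{r,t}>0$ for all $r<t$. By homogeneity, we may take $a$ as small as we wish. Put
$$k_{r,t}=\sigma_t/\sigma_r,\qquad c_{r,t}=1+L(t-r)-k_{r,t},\qquad \varrho_{r,t}=\big(\sigma_r-a_{r,t}/c_{r,t}\big)\sqrt d .$$
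We have $c_{r,t}>0$ because $|k_{r,t}-1|\le\sqrt2\,(t-r)$, and $\varrho_{r,t}>0$ for small $a$. Define
$$X^\theta_{r,t}(z)=k_{r,t}\,z+\theta\,c_{r,t}\,(|z|-\varrho_{r,t})_+\frac z{|z|}.$$
At $\theta=0$ this is the true flow.

The map $z\mapsto(|z|-\varrho)_+z/|z|$ is Lipschitz, and almost everywhere its Jacobian is symmetric with eigenvalues in $[0,1]$. For $\theta\in[0,1]$, the Jacobian of $u_\theta$ is therefore symmetric with eigenvalues in $[-\sqrt2,L]$. So $u_\theta$ is $L$-Lipschitz.

Let $A_{r,t}=c_{r,t}(\sigma_r|w|-\varrho_{r,t})_+$ and $A_{t,t}=0$. As $d\to\infty$, $A/\sqrt d\to a$ in mean square. The event $E$ that $A_{r,t}>0$ for all $r<t$ has probability tending to one.

For $\theta\ge0$, every node value is a nonnegative multiple of $w/|w|$. The multiple is $\theta A_{r,t}$ at $[r,t]$. At $[r,s,t]$ with $r<s$, it is
$$\theta k_{s,t}A_{r,s}+\theta c_{s,t}\big(\sigma_s|w|+\theta A_{r,s}-\varrho_{s,t}\big)_+ .$$
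On $E$, and for a composition triple $\alpha=(r,s,t)$, this equals
$$\theta\big(A_{s,t}+\lambda_\alpha A_{r,s}\big)+\theta(\theta-1)\,c_{s,t}A_{r,s}.$$
Insert these values into (6) on $E$, and drop the nonnegative targets on $E^c$. For $\theta\ge1$ we obtain
$$F(\theta)\le-\kappa\theta-\kappa'\theta(\theta-1),\tag{11}$$
where
$$\kappa=-\mathbb E\big[\mathbf 1_EQ_L(A)+\mathbf 1_{E^c}\|A\|_\pi^2\big],\qquad \kappa'=\sum_{\alpha\text{ composition}}\omega_\alpha c_{s,t}\,\mathbb E[\mathbf 1_EA_{r,t}A_{r,s}].$$
Here $\kappa/d\to-Q_L(a)>0$. Also $\kappa'\ge0$, with strict inequality if there is a composition triple.

For large $d$, (11) gives $F(1)<0$. By continuity, $\theta=1$ attracts the projected dynamics from a neighborhood. Without projection, (11) gives $\dot\theta\ge\kappa\theta+\kappa'\theta(\theta-1)$. So $\theta\to\infty$, in finite time if $\kappa'>0$.

The one-step sample has mean zero and norm $|w|+\theta A_{0,1}$. Its total variance exceeds $d$ for $\theta>0$ and tends to infinity with $\theta$. Finally, $\limsup_d\mathcal L(u_1)/d$ is at most a constant depending on $\pi$ and $L$ times $\max a_{r,t}^2$. This is below $\delta$ when $a$ is chosen small enough. ∎

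### S5. Proofs of Proposition 2 and Corollary 2

We use the elementary inequality
$$\sum_{j=1}^Jy_j^2-\sum_{j=1}^{J-1}y_jy_{j+1}\ge\frac1{J(J+1)}\sum_{j=1}^Jy_j^2.\tag{12}$$
To see it, set $y_0=y_{J+1}=0$ and $Z=\sum_{j=0}^J(y_{j+1}-y_j)^2$. The left side equals $Z/2$, and $y_j^2\le jZ$ by Cauchy–Schwarz.

**Proposition 2, isthmus.** The edges form a path from the corner to the diagonal, so the order is $0$ and $V[0,1]=\sum_\alpha D_\alpha$. Cauchy–Schwarz gives $C_{\pi,L}\le\sum_\alpha1/\omega_\alpha$. For equality, take scalar defects proportional to $1/\omega_\alpha$, set $V[i,s,1]=V[s,1]$, and set $V=0$ on all other rows. Both sides of (2) then vanish.

For the margin, substitute $a_{r,1}=(1-r)y_r$ with $y_r\ge0$. Each triple contributes $\pi_\alpha y_r\big(y_r-\frac{1-s}{1-r}y_s\big)$, and the fraction is at most $1$. Apply (12) with $J=N$.

**Proposition 2, other samplers.** Base steps have order $0$. By the induction in Prop. 1, a pair trained by a composition triple has order at most $\max\{k_1+1,k_2\}$, where $k_1$ and $k_2$ are the orders of its first and second jumps. This gives the upper bounds $k=1$, $\log_2N$ and $N-1$.

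In each case, the composition triples that start at $0$ form a chain $(0,t_i,t_{i+1})$ with $h=t_0<\dots<t_k=1$. Put
$$f(t_0)=1,\qquad f(t_{i+1})=\big(1+L(t_{i+1}-t_i)\big)f(t_i),$$
and $f=0$ at all other times. Set $V[0,t]=f(t)$. For $0<s<t$, set $V[0,s,t]=f(t)$ if $(0,s,t)$ is sampled, and $V[0,s,t]=f(s)$ otherwise. Give all remaining nodes the value $0$.

This is a configuration. Its only nonzero defect is that of the first base step, which equals $1$, and $V[0,1]\ge(L/N)^k$. So $C_{\pi,L}$ grows at least like $L^{2k}$. By the upper bound in (5), the order is at least $k$. ∎

**Corollary 2(i).** On level $j$ take $a_{r,t}=2^{-j}y_j$, with $(y_0,y_1,y_2,y_3)=(3,4,4,2)$ and $y_j=0$ for $j\ge4$. Set $a=0$ on all other pairs. Then
$$Q_L(a)=m_0\sum_{j=0}^3y_j\Big(y_j-\frac{1+\lambda_j}2\,y_{j+1}\Big)=m_0\,(27-6\lambda_0-8\lambda_1-4\lambda_2).\tag{13}$$
At $L=2$ this equals $-2m_0$, and it decreases with $L$.

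**Corollary 2(ii).** With the same $a$, let $X^\theta_{r,t}=\Phi_{r\to t}+\theta a_{r,t}$. For these data $\Phi_{s\to t}(z)=(\sigma_t/\sigma_s)z$, where now $\sigma_t^2=(1-t)^2+16t^2$. A composition triple has the defect
$$\theta\big(a_{r,t}-a_{s,t}-(\sigma_t/\sigma_s)a_{r,s}\big).$$
So $F(\theta)$ is $\theta$ times (13), with $\lambda_j$ replaced by the average of $\sigma_t/\sigma_s$ over level $j$.

The values of $64\sigma_{i/8}^2$ for $i=1,\dots,8$ are $65,100,169,272,409,580,785,1024$. The three averages are
$$\sqrt{\tfrac{1024}{272}}>1.9,\qquad \tfrac12\Big(\sqrt{\tfrac{272}{100}}+\sqrt{\tfrac{1024}{580}}\Big)>1.4,$$
$$\tfrac14\Big(\sqrt{\tfrac{100}{65}}+\sqrt{\tfrac{272}{169}}+\sqrt{\tfrac{580}{409}}+\sqrt{\tfrac{1024}{785}}\Big)>1.2 .$$
Hence $F(\theta)=-\kappa\theta$ with $\kappa>0.4\,m_0$, which gives exponential divergence.

If the target uses a moving average $\bar\theta$ with rate $\zeta>0$, the dynamics becomes
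$$\dot\theta=-45m_0\,\theta+(45m_0+\kappa)\,\bar\theta,\qquad \dot{\bar\theta}=\zeta(\theta-\bar\theta).$$
Its matrix has determinant $-\zeta\kappa<0$, so it still has a positive eigenvalue.

**Corollary 2(iii).** A triple on level $j$ has $\omega_\alpha=\omega_j:=2^jm_j$. The hypothesis therefore reads $\omega_{j+1}\ge(1+\lambda_j^2)\omega_j$. For $a\ge0$, let $y_j\ge0$ be defined by $y_j^2=\omega_j\sum_{\text{level }j}a_{r,t}^2$.

Each interval on level $j+1$ is used by exactly one triple on level $j$. Two applications of Cauchy–Schwarz give
$$\omega_j\sum_{\text{level }j}a_{r,t}(a_{s,t}+\lambda_ja_{r,s})\le y_j\Big(\omega_j(1+\lambda_j^2)\sum_{\text{level }j+1}a_{r,t}^2\Big)^{1/2}\le y_jy_{j+1}.$$
Since $\|a\|_\pi^2=\sum_jy_j^2$, inequality (12) with $J=n+1$ completes the proof. ∎
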